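# Loss of Internal Stability in Overparameterized Controllers Trained on Finitely Many Noisy Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model agnostic minimization of a tracking cost can cancel unstable poles, and noise injection has been proposed as a remedy. We analyze this remedy for an arbitrary strictly proper, single-input single-output, discrete time plant. Gaussian white noise enters at both loop inputs and both loop signals are penalized. The cost of $N$ fixed rollouts of length $T\to\infty$ is minimized globally over linear controllers of bounded order.

If the order bound exceeds that of the LQG controller by two or more, the learned controller is destabilizing with probability tending to one, even for a stable plant. For $N\ge2$ we find the exact amount of overfitting. Each redundant pair of states lowers the training cost by $(2\gamma^2\frac{N}{N-1}+o(1))\log T$, where $\gamma>0$ is an explicit constant. A stabilizing controller gains at most $(2\gamma^2+o(1))\log T$ per pair. A penalty on the controller order restores internal stability and asymptotic optimality, with sharp threshold $\gamma^2\frac N{N-1}\log T$ per state. With one rollout, the limiting training cost per step falls to the noncausal optimum as the order grows.

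## I. Introduction

Direct policy optimization tunes a controller on its observed cost, without identifying the plant. It converges globally for the linear quadratic regulator [2], [3], and there are now landscape and convergence results for output feedback (LQG) problems [4]–[6]. The objective in these analyses is the expected cost, on the set of stabilizing controllers. A model agnostic learner sees only finitely many finite trajectories, and does not know which controllers are stabilizing.

Sznaier and Bozdag [1] showed what can then go wrong. For a first order plant, minimizing the error in tracking a pulse cancels the unstable pole. The resulting controller beats every internally stabilizing linear controller, because it violates an interpolation constraint. They proposed adding noise during training, in the spirit of the random input perturbations of [7], and observed that the point of injection matters. This leaves a basic question. *If noise is injected everywhere and every loop signal is penalized, does minimizing the observed cost give an internally stabilizing controller once the rollouts are long enough?*

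We answer it for single-input single-output plants and linear controllers, when a fixed number $N$ of Gaussian noise records is drawn once and reused during the optimization, as in [8]. The answer is no, for every nonzero strictly proper plant, as soon as the controller has two redundant states. The optimizer can create unstable closed-loop poles and hide them at points where the transforms of all the noise records nearly vanish. For $N\ge2$ we compute exactly, to first order, how much this gains. This yields the critical order penalty, above which unconstrained model agnostic optimization is provably correct.

The closest earlier results concern overfitted ARMA models, where nearly cancelling factors make the likelihood ratio nonstandard [9], [10], and logarithmic penalties select the order [11]. Those results are posed over stable, invertible models. Spurious pole/zero pairs are also familiar from Padé approximation of noisy series [12]. The effect studied here, the factor $N/(N-1)$, comes entirely from outside the stable set.

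Section II sets up the problem. Section III states and proves the main result. Section IV treats the order penalty and the case of a single rollout, and Section V lists what remains open. Three technical lemmas are proved in the Appendix.

## II. Notation and Definitions

We use the delay variable $x=1/z$ and identify a sequence $F_k$, $k\geq 0$, with the series $\sum F_kx^k$. We write $\|F\|_t^2=\sum_{k<t}|F_k|^2$, with inner product $\langle\cdot,\cdot\rangle_t$. The normalized $L^2$ norm on $|x|=s$ is $\|F\|_{(s)}$, the mean over $|x|=1$ is $\int$, and $F^\sim(x)=F(1/x)^\top$. A rational function is stable if it is analytic in $|x|\le1$. For $H$ bounded and analytic in the unit disk, causality gives
$$\|HF\|_t\le\|H\|_\infty\|F\|_t. \tag{1}$$
The class $\mathcal R_D$ consists of the functions $p(x)/\prod_{j=1}^D(1-\theta_jx)$ with $\deg p\le D$. We call the $\theta_j$ *poles* and the $1/\theta_j$ *singular points*.

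The pseudo-hyperbolic distance is $\Delta(x,x')=|x-x'|/|1-\bar xx'|$. In this distance, the disk $|x|\le1-1/T$ has a grid of spacing $u$ with $O(T/u^2)$ points.

All limits are for $T\to\infty$ with the other data fixed, and "w.h.p." means with probability tending to one. Constants $C,c$ do not depend on $T$. In exponents $C\varepsilon$ they do not depend on $\varepsilon$ either. The symbol $\lesssim$ hides constants and powers of $\log T$, while $\asymp$ hides only constants.

**Definition 1.** The plant is $P=n/d\neq0$, with coprime real polynomials satisfying $n(0)=0$, $d(0)=1$. A controller is $K=b/a$, with coprime real polynomials and $a(0)=1$. Its order is $\operatorname{ord}K=\max(\deg a,\deg b)$, and $\mathcal K_m$ is the set of controllers of order at most $m$. The loop, started from rest, is
$$e=r-P(u+w),\qquad u=Ke .$$
Write $\chi_K=ad+bn=\prod(1-\theta_jx)$ and $\rho(K)=\max|\theta_j|$. The controller is *internally stabilizing* if $\rho(K)<1$.

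**Definition 2.** Let $r^i,w^i$, $i=1,\dots,N$, be independent Gaussian white noises with variances $\sigma_r^2,\sigma_w^2>0$, and let $\mu>0$. The *training cost* is
$$J_T(K)=\sum_{i=1}^N\left(\|e^i\|_T^2+\mu\|u^i\|_T^2\right).$$
A *near-minimizer* of an objective is a controller whose value is within a prescribed positive tolerance $o(\log T)$ of the infimum.

## III. Direct Optimization on Noisy Rollouts

### A. Optimization of the expected cost

We first recall the Youla solution of the LQG problem [13]. Let $f,g$ be real polynomials without zeros in $|x|\le1$ such that
$$ff^\sim=\sigma_r^2dd^\sim+\sigma_w^2nn^\sim,\qquad gg^\sim=nn^\sim+\mu dd^\sim .$$
Put $\nu^i=(dr^i-nw^i)/f$. Then
$$\begin{bmatrix}e^i\\ \sqrt\mu\,u^i\end{bmatrix}=\Phi_K\nu^i,\qquad \Phi_K=\frac f{\chi_K}\begin{bmatrix}a\\ \sqrt\mu\, b\end{bmatrix}.$$
The stationary cost of an internally stabilizing controller is $J_\infty(K)=\|\Phi_K\|_{(1)}^2$. Its minimizer is the LQG controller $K_*=b_*/a_*$. We denote its order by $m_*$ and its other data by $\chi_*,\Phi_*,J_*$. Direct computation gives
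$$\Phi_K=\Phi_*+UQ_K,\qquad U=\frac1g\begin{bmatrix}-n\\ \sqrt\mu\, d\end{bmatrix},\qquad Q_K=\frac{fg\,(ba_*-b_*a)}{\chi_K\chi_*}. \tag{2}$$
The column $U$ is inner and has a stable left inverse. Every real rational $Q$ analytic at $0$ equals $Q_K$ for some controller $K$, and $K$ is internally stabilizing exactly when $Q$ is stable.

Optimality of $K_*$ says that $R=\Phi_*^\sim U$ is stable and $R(0)=0$. The row $(\sqrt\mu\,d,\ n)/g$ has unit length on the circle, annihilates $U$, and maps $\Phi_K$ to $\sqrt\mu f/g$. Hence
$$|\Phi_K|^2=\mu|f/g|^2+|R^\sim+Q_K|^2\qquad(|x|=1). \tag{3}$$
Thus $J_{nc}=\mu\|f/g\|_{(1)}^2$ is the optimal cost of a noncausal controller. Define
$$\gamma=\|R\|_\infty .$$
By (3), $\gamma^2$ is the peak excess of the LQG cost spectrum over the noncausal one.

We always have $\gamma>0$. Indeed, $R=0$ would give $(\sqrt\mu\,d^\sim,n^\sim)^\top/g^\sim=g\Phi_*/(\sqrt\mu f)$. This function would be analytic on the whole Riemann sphere, so $P$ would be constant.

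### B. Optimization of the training cost

Define the *gain* of a controller over $K_*$, and two constants, by
$$G(K)=J_T(K_*)-J_T(K),\qquad \kappa=\Big\lfloor\frac{m-m_*}2\Big\rfloor,\qquad \beta=\frac1{2(N-1)},$$
with $\beta=\infty$ if $N=1$.

**Theorem 1.** *Let $N\ge2$ and $m\ge m_*$.*

*(i) In probability,*
$$\frac1{\log T}\sup_{K\in\mathcal K_m}G(K)\longrightarrow 2\kappa\gamma^2\frac N{N-1}.$$

*(ii) Let $0\le\alpha\le\beta$ and $\varepsilon>0$. W.h.p., every $K\in\mathcal K_m$ with $\rho(K)^T\le T^\alpha$ satisfies*
$$G(K)\le\big(2\kappa\gamma^2(1+2\alpha)+\varepsilon\big)\log T .$$

*(iii) Let $m\ge m_*+2$ and $0\le\alpha<\beta$. W.h.p., every near-minimizer of $J_T$ over $\mathcal K_m$ satisfies $\rho(K)^T>T^\alpha$. In particular, it is not internally stabilizing.*

Since $1+2\beta=N/(N-1)$, part (iii) follows from (i) and (ii). For the first order plant of [1] we have $m_*\le1$, so third order controllers already fail, at any noise levels.

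### C. Preliminary reductions

*White noise suffices.* The filter $(\sigma_rd,-\sigma_wn)/f$ generating $\nu^i$ has unit length on the circle. So the covariance of $(\nu^i_k)_{k<T}$ is the identity minus a positive semidefinite matrix of bounded rank, which accounts for the missing inputs at negative times. The filter has a stable right inverse, so this covariance is at least $cI$. The density of these samples relative to the standard Gaussian law is therefore bounded uniformly in $T$.

For statements that hold w.h.p. or almost surely, we may thus assume that all $\nu_k^i$, $k\ge0$, are independent standard Gaussians. We do so from now on, and write
$$\nu=(\nu^1,\dots,\nu^N)^\top,\qquad X(x)=\sum_{k<T}\nu_kx^k .$$

**Remark 1.** Adding a fixed finite energy signal to the references, such as the pulse of [1], shifts $\nu$ by an $\ell^2$ sequence. The likelihood ratio then has bounded second moment, so all our results still hold.

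*The end of the horizon.* Let $Q=Q_K$, and let $q$ be $Q\nu$ truncated to times $k<T$. Let $v,v'$ be the parts of $\Phi_*X$ and $Uq$ at times $k\ge T$, with filters applied to each rollout. Since $U$ is inner,
$$\begin{aligned}G(K)&=-2\langle\nu,Rq\rangle_T+2\langle v,v'\rangle-\|Uq\|_T^2\\ &=-2\langle\nu,Rq\rangle_T-\|q\|_T^2+2\langle v,v'\rangle+\|v'\|^2 .\end{aligned}\tag{4}$$
Here $v$ does not depend on $K$, and $\mathbb E\|v\|^2\le C$.

Put $T'=T-\lfloor\log\log T\rfloor$ and
$$M(Q)=\langle\nu,RQ\nu\rangle_{T'},\qquad G_0(Q)=-2M(Q)-\|Q\nu\|_{T'}^2 .$$
The samples of $\nu$ in $[T',T)$ have norm $o(\sqrt{\log T})$ w.h.p. Also $\|v'\|\le\|q\|_T$. Since the impulse response of $U$ decays exponentially, $\|v'\|$ is at most the norm of $q$ on $[T',T)$ plus $o(1)\|q\|_T$. Finally, $\|Uq\|_T^2\ge c\|q\|_T^2$ by (1). The two lines of (4) therefore give, w.h.p. and uniformly in $K$,
$$G(K)\le2|M(Q)|+o(\sqrt{\log T})\|Q\nu\|_T-c\|Q\nu\|_T^2, \tag{5}$$
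$$G(K)\le G_0(Q)+o(\sqrt{\log T})\|Q\nu\|_T+o(1)\|Q\nu\|_T^2 . \tag{6}$$

*A martingale bound.* Because $R(0)=0$, the sum $M(Q)$ is a conditionally Gaussian martingale for each fixed real sequence $Q$. Its predictable quadratic variation is at most $\gamma^2\|Q\nu\|_{T'}^2$. Hence, for real $t$ and $L>0$,
$$\mathbb P\big(tM(Q)-\tfrac12t^2\gamma^2\|Q\nu\|_{T'}^2\ge L\big)\le e^{-L}. \tag{7}$$
The choice $t=-\gamma^{-2}$ gives
$$\mathbb P\big(G_0(Q)\ge2\gamma^2L\big)\le e^{-L}. \tag{8}$$

*Three lemmas.* Given a center $\lambda$ with $h=1-|\lambda|\ge2/T$, put $y=(x-\lambda)/h$. We call the disk $|y|\le1/2$ a *cell*. The cell is *axial* if $|\operatorname{Im}\lambda|\le3h/4$.

**Lemma 1.** *Fix $0<\alpha<\beta$ and a closed interval $I\subset(0,\pi)$ of positive length. For sufficiently small $\varepsilon>0$, the following hold w.h.p.*

*(a) $|X|\lesssim\sqrt T$ on the unit circle, and $|\nu(x)|\lesssim(1-|x|)^{-1/2}$ for $|x|\le1-1/(2T)$. In particular, $\|Q\nu\|_T\lesssim\sqrt T\|Q\|_T$ for all sequences $Q$.*

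*(b) There is a point $\lambda$ with $\arg\lambda\in I$ such that*
$$\alpha\log T\le T(1-|\lambda|)\le(\alpha+\varepsilon)\log T,\qquad |\lambda|^{-T}|X(\lambda)|\lesssim T^{1/2-\varepsilon}.$$

*(c) If $N\ge2$, inside every cell there is an analytic row vector $\Psi$ with $\sqrt h\,\Psi\nu=1$ and $|\Psi|\lesssim T^{\beta+\varepsilon}$ for $|y|\le1/4$. For axial cells the bound improves to $T^{2\varepsilon}$.*

*(d) If $N\ge2$, then $\|Q\nu\|_T\ge T^{-C}\|Q\|_T$ for all sequences $Q$.*

For $Q\in\mathcal R_D$, choose $\tau\in\{2,4,\dots,2D+2\}$ so that no pole satisfies $|T\log|\theta|-\tau|<1$. This is possible because there are $D+1$ disjoint intervals and at most $D$ poles. We call $s=e^{-\tau/T}$ a *separating radius*.

**Lemma 2.** *Fix $D$ and $c>0$. For large $T$, every $Q\in\mathcal R_D$ and every separating radius $s$ satisfy $\|Q\|_{(s)}\le C\|Q\|_{\lfloor cT\rfloor}$.*

**Lemma 3.** *Fix $D$ and a small $\varepsilon>0$. There is $c>0$ such that w.h.p.*
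$$\|Q\|_{\lfloor cT\rfloor}\le T^{-1/2+\varepsilon}\|Q\nu\|_T,\qquad |M(Q)|\le C\sqrt{\log T}\,\|Q\nu\|_T .$$
*These hold for all real $Q\in\mathcal R_D$ if $N\ge2$, and for all stable real $Q\in\mathcal R_D$ if $N=1$.*

### D. A super-optimal controller

We prove the lower bound in Theorem 1(i). The argument is valid for all $N\ge1$. It places unstable poles at near-common zeros of the noise records, where they are barely excited.

Assume $\kappa\ge1$, since $G(K_*)=0$. Fix $0<\alpha<\beta$, a small $\varepsilon$, and $\kappa$ disjoint closed intervals in $(0,\pi)$ on which $|R(e^{i\omega})|>\gamma-\varepsilon$. Lemma 1(b) gives one point for each interval. Let $\lambda_1,\dots,\lambda_{2\kappa}$ be these points and their conjugates. Put $h=(\log T)/T$, $R_j=R(\lambda_j)$ and
$$Q_j=\bar R_j\Big(\frac{1-\bar\lambda_jx}{1-x/\lambda_j}-1\Big)=\bar R_j(1-|\lambda_j|^2)\Big(\frac1{1-x/\lambda_j}-1\Big).$$
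The first fraction has constant modulus $|\lambda_j|$ on the unit circle. Therefore, on that circle,
$$2\operatorname{Re}(R_jQ_j)+|Q_j|^2=-|R_j|^2(1-|\lambda_j|^2). \tag{9}$$

*Step 1: the controller.* Let $c_j=\bar R_j(1-|\lambda_j|^2)\chi_*(\lambda_j)/(fg)(\lambda_j)=O(h)$, and set $K=\tilde b/\tilde a$ with
$$\tilde a=a_*-\sum_j\frac{c_jn(\lambda_j)}{1-x/\lambda_j},\qquad \tilde b=b_*+\sum_j\frac{c_jd(\lambda_j)}{1-x/\lambda_j}.$$
This is a real causal controller of order at most $m_*+2\kappa$. The singularities cancel in $\tilde\chi=\tilde ad+\tilde bn$, which is a polynomial equal to $\chi_*+O(h)$. By (2),
$$Q_K=\frac{fg}{\tilde\chi\chi_*}\sum_jc_j\frac{a_*d(\lambda_j)+b_*n(\lambda_j)}{1-x/\lambda_j}=\sum_j(1+\eta_j)Q_j+E .$$
Here the $\eta_j=O(h)$ are constants, and $E$ is analytic and $O(h)$ on a fixed disk of radius greater than one.

*Step 2: passage to the frequency domain.* Write $Q_KX=Y+Z$, where $Y$ is stable and
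$$Z=\sum_jO(h)\,\frac{X(\lambda_j)}{1-x/\lambda_j}.$$
By Lemma 1(b), both $Z$ and its Taylor polynomial of degree $T-1$ are $\lesssim T^{-1/2-\varepsilon}\sum_j|x-\lambda_j|^{-1}$ on the unit circle. Their $L^2$ norms are thus $\lesssim T^{-\varepsilon}$, and their $L^1$ norms are $\lesssim T^{-1/2-\varepsilon}$. Since $|X|\lesssim\sqrt T$ and $\|Q_KX\|_{(1)}\lesssim1$,
$$\begin{aligned}2\langle\nu,Rq\rangle_T+\|q\|_T^2&\le2\int X^\sim RY+\|Y\|_{(1)}^2+o(1)\\&=\int\big(2\operatorname{Re}(RQ_K)+|Q_K|^2\big)|X|^2+o(1).\end{aligned}\tag{10}$$

*Step 3: evaluation.* We have
$$RQ_K=\sum_j R_jQ_j+\sum_j\eta_jRQ_j+E_1,\qquad E_1=RE+\sum_j(R-R_j)Q_j .$$
The function $E_1$ vanishes at $0$, and is analytic and $O(h)$ on a fixed disk of radius greater than one. The nonconstant Fourier coefficients of $|X|^2$ have second moments $O(T)$. Hence $\int E_1|X|^2=O_{\mathbb P}(h\sqrt T)=o_{\mathbb P}(1)$.

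The terms containing $\eta_j$, the terms of $|Q_K|^2$ containing $E$, and the products $Q_i\bar Q_j$ with $i\ne j$ all have $L^1$ norm $\lesssim T^{-2}$. They contribute $o(1)$ to (10).

Now use (9), the estimate $\int|X|^2=(1+o_{\mathbb P}(1))NT$, and $2\langle v,v'\rangle+\|v'\|^2\ge-\|v\|^2$ in (4). W.h.p.,
$$G(K)\ge(1-o(1))NT\sum_{j=1}^{2\kappa}|R_j|^2(1-|\lambda_j|^2)\ge\big(4\kappa N\alpha(\gamma-\varepsilon)^2-o(1)\big)\log T. \tag{11}$$
Letting $\varepsilon\downarrow0$ and $\alpha\uparrow\beta$ proves the lower bound. ∎

### E. The matching upper bound

We prove (ii) and the upper bound in (i) together. For the latter, put $\alpha=\beta$ and impose no condition on $\rho(K)$. The plan is to approximate every competitive $Q_K$ by an element of a deterministic set of size $T^{\kappa(1+2\alpha)+C\varepsilon}$, and then apply (8). We work on the events of Lemmas 1 and 3.

*Step 1: localization.* All $Q_K$ with $K\in\mathcal K_m$ belong to one class $\mathcal R_D$. By (5) and Lemma 3,
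$$G(K)\le C\log T-c\|Q_K\nu\|_T^2 . \tag{12}$$
Fix $\rho_1\in(\rho(K_*),1)$. We claim that, for large $T$,
$$G(K)\ge-T^{2/3}\ \Longrightarrow\ \begin{cases}\operatorname{ord}K\ge m_*,\text{ and at most }\operatorname{ord}K-m_*\\ \text{closed-loop poles have modulus}\ge\rho_1 .\end{cases}\tag{13}$$

Suppose instead that there is a sequence of counterexamples, which we may take of a fixed order. By (12) and Lemma 3, every Taylor coefficient of $Q_K$ tends to zero. Scale $(a,b)$ to have unit coefficient norm, and pass to a limit $(a_\infty,b_\infty)$. Clearing denominators in (2) gives $b_\infty a_*=b_*a_\infty$. Hence $(a_\infty,b_\infty)=p\,(a_*,b_*)$ for a nonzero polynomial $p$ of degree at most $\operatorname{ord}K-m_*$. The scaled $\chi_K$ converge to $p\chi_*$, and Hurwitz's theorem gives a contradiction.

From now on let $G(K)\ge0$ and $Q=Q_K$. Then $Q$ has at most $\kappa$ conjugate pairs of nonreal poles of modulus at least $\rho_1$. If $s$ is a separating radius, (12) and Lemmas 2 and 3 give
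$$\|Q\nu\|_T^2\le C\log T,\qquad\|Q\|_{(s)}\le T^{-1/2+C\varepsilon}. \tag{14}$$

*Step 2: splitting into clusters.* Link two singular points of $Q$ in $|x|<s$ if their distance $\Delta$ is below a small constant depending on $D$. Call the connected components *clusters*. Each cluster lies in the part $|y|\le1/8$ of a cell. The centers can be taken from a fixed conjugation-symmetric grid of $O(T)$ points, of which $O(\log T)$ are axial. Write
$$Q=Q_0+\sum_{\mathsf c}Q_{\mathsf c},$$
where $Q_{\mathsf c}$ is the principal part of $Q$ at the cluster $\mathsf c$. Orthogonality on $|x|=s$ and $s^{-T}\le C$ give $\|Q_0\|_T\le T^{-1/2+C\varepsilon}$.

Let $B$ be the Blaschke product of one cluster and $B'$ that of the remaining clusters. Their zero sets are separated, so $|B|+|B'|\ge c$ in the unit disk. The corona theorem (see the Appendix) gives $H$ with $\|H\|_\infty\le C$ such that $B'$ divides $H$ and $B$ divides $H-1$.

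Then $HQ-Q_{\mathsf c}$ is analytic in $|x|\le s$, and so is orthogonal to $Q_{\mathsf c}$ on $|x|=s$. Both therefore have norm at most $C\|Q\|_{(s)}$ there. Using (1) for $HQ\nu$ and Lemma 1(a) for $(HQ-Q_{\mathsf c})\nu$, we obtain
$$\|Q_{\mathsf c}\|_{(s)}\le T^{-1/2+C\varepsilon},\qquad\|Q_{\mathsf c}\nu\|_T\le T^{C\varepsilon}. \tag{15}$$

*Step 3: the size of a cluster.* Fix a cell. Consider functions
$$F=\frac{p(y)}{\prod_{i=1}^j(y-y_i)},\qquad \deg p<j\le2D,\quad |y_i|\le1/8,$$
whose denominator does not vanish at $x=0$. Put $[F]=\max_{|y|=1/4}|F|$, and let $|p|$ be the coefficient norm. Then
$$[F]\asymp|p|\asymp h^{-1/2}\|F\|_{(1)},\qquad\|F\|_{(1-h/2)}\le Ch^{1/2}[F]. \tag{16}$$
The upper bounds follow from $|F|\le C|p|/|y|$ for $|y|\ge1/4$. For the lower bound on $\|F\|_{(1)}$, restrict to the arc of length $h$ nearest to the center. There $1\le|y|\le2$, so $|F|\asymp|p(y)|$.

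Let $F^\sharp=x^{-T}\big(F-\sum_{k<T}F_kx^k\big)$ be the impulse response from time $T$ onward. The map $F\mapsto F^\sharp$ is a linear bijection on the functions above with a given denominator. The function $F^\sharp$ is the principal part of $x^{-T}F$ at the singular points of $F$. In its expansion at infinity, the coefficient of $x^{k-T}$ is $-F_k$ for $0\le k<T$, and the remaining terms are those of $x^{-T}F$. Hence
$$\|F^\sharp\|_{(1)}^2=\|F\|_T^2+\|F\|_{(1)}^2 . \tag{17}$$
Applying (1) to the series dilated by $t=1-h/2$, and then using (16) and Lemma 1(a), gives
$$\|F\nu\|_T^2\le\sum_{k<T}t^{2(k-T)}|(F\nu)_k|^2\le\max_{|x|=t}|\nu|^2\,\|F^\sharp\|_{(t)}^2\lesssim[F^\sharp]^2 . \tag{18}$$

We claim that
$$[Q_{\mathsf c}^\sharp]\le T^{\alpha+C\varepsilon},\qquad\text{and}\qquad[Q_{\mathsf c}^\sharp]\le T^{C\varepsilon}\ \text{ in an axial cell}. \tag{19}$$

Let $F$ be the principal part of the vector $Q_{\mathsf c}\nu$ at the cluster. By (15) and Lemma 1(a), $\|Q_{\mathsf c}\nu\|_{(s)}\le T^{C\varepsilon}$. By orthogonality, the same bound holds for $F$ and for the analytic function $Q_{\mathsf c}\nu-F$. With (15), this gives $\|F\|_T+\|F\|_{(1)}\le T^{C\varepsilon}$. By (16) and (17), $\sqrt h\,[F^\sharp]\le T^{C\varepsilon}$.

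With $\Psi$ from Lemma 1(c), the function $Q_{\mathsf c}^\sharp$ is the principal part of $\sqrt h\,\Psi F^\sharp$. Cauchy's formula on $|y|=3/16$ now proves (19) for $\alpha=\beta$, and also for axial cells.

Suppose next that $\rho(K)^T\le T^\alpha$. Then $h\le C(\log T)/T$. By (15) and (16), the numerator of $Q_{\mathsf c}$ has norm at most $T^{C\varepsilon}$. Consider the boundary of the union of the disks of radius $1/(20T)$ about the singular points. There $|Q_{\mathsf c}|\lesssim T^{C\varepsilon}$ and $|x|^{-T}\le CT^\alpha$. Cauchy's formula for the principal part of $x^{-T}Q_{\mathsf c}$ completes the proof of (19).

*Step 4: counting.* We round each piece of $Q$, keeping the total error at most $1$ in the norm $\|\cdot\,\nu\|_T$. Let $\eta=T^{-C_1\varepsilon}$, with $C_1$ sufficiently large.

*The piece $Q_0$.* Move each pole $\theta$ to a grid point $\theta'$ with
$$|\theta-\theta'|\le\eta\max(1-|\theta|,1/T),$$
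respecting conjugation. This multiplies $Q_0$ by $1+(\theta'-\theta)x/(1-\theta'x)$. Since $|\theta|\le e^{C/T}$, the first $T$ coefficients of the correction have $\ell^1$ norm $O(\eta)$.

A real pole, or a pole of modulus below $\rho_1$, has $T^{C\varepsilon}$ possible rounded values. Any other conjugate pair has $T^{1+C\varepsilon}$. With the denominator fixed, we must cover a ball of radius $T^{-1/2+C\varepsilon}$ in a space of dimension $D+1$ normed by $\|\cdot\|_T$. Relative precision $\eta$ suffices by Lemma 1(a), and requires $T^{C\varepsilon}$ points.

*Axial clusters.* Round the singular points and the numerator of $Q_{\mathsf c}^\sharp$ to precision $\eta$ in the coordinate $y$. Here and below we keep $|y_i|\le1/8$ and avoid $x=0$. By (18) and (19) the error is $o(1)$. There are $T^{C\varepsilon}$ choices, including the center.

*Other clusters.* These occur in conjugate pairs, and we round one member of each pair. Suppose it has $j$ singular points, counted with multiplicity. Write the numerator of $Q_{\mathsf c}^\sharp$ as $\zeta\hat p$, where $\zeta$ is its coefficient of largest modulus.

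- The center has $O(T)$ possible values.
- Round the $j$ singular points and the $j-1$ free coefficients of $\hat p$ to precision $\eta T^{-\alpha}$. By (18) and (19) the error is $o(1)$. There are $T^{2\alpha(2j-1)+C\varepsilon}$ choices.
- Round $\zeta$ to *relative* precision $\eta$, or to zero if $|\zeta|\le\eta$. The error is $o(1)$, by (15) in the first case and (18) in the second. There are $T^{C\varepsilon}$ choices.

Since $2\alpha\le2\beta\le1$, the resulting exponent satisfies
$$1+2\alpha(2j-1)\le j(1+2\alpha).$$

Thus each of the at most $\kappa$ conjugate pairs of modulus at least $\rho_1$ contributes at most $1+2\alpha$ to the exponent. Add the rounded pieces, take real parts of the coefficients, and take the union over the finitely many pole patterns. This produces a deterministic set $\mathcal D$ of real rational functions of bounded degree, with
$$|\mathcal D|\le T^{\kappa(1+2\alpha)+C\varepsilon},\qquad\min_{Q'\in\mathcal D}\|(Q-Q')\nu\|_T\le1 .$$

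*Step 5: conclusion.* Apply Lemma 3, with a larger degree bound, to $Q-Q'$. Together with (14), it gives $|G_0(Q)-G_0(Q')|\le C\sqrt{\log T}$. By (8) and a union bound, w.h.p.
$$\max_{Q'\in\mathcal D}G_0(Q')\le2\gamma^2\big(\kappa(1+2\alpha)+C\varepsilon\big)\log T .$$
By (6) and (14), $G(K)\le G_0(Q)+o(\log T)$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## IV. Recovering Internal Stability, and the Limits of the Remedy

*Penalizing the order.* A model agnostic learner does not know $m_*$, but it can charge for controller states. Consider the objective
$$J_T(K)+\Lambda_T\operatorname{ord}K,\qquad K\in\mathcal K_m, \tag{20}$$
with no stability constraint and no prestabilizing controller.

**Theorem 2.** *Let $N\ge2$, $m\ge m_*$ and $0\le\Lambda_T\le\sqrt T$. Put $c_*=\gamma^2N/(N-1)$.*

*(i) Suppose $\liminf\Lambda_T/\log T>c_*$, and let $\varepsilon>0$. W.h.p., every near-minimizer of (20) has order $m_*$, is internally stabilizing, and satisfies $J_\infty(K)-J_*\le T^{-1+\varepsilon}$.*

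*(ii) Suppose $\limsup\Lambda_T/\log T<c_*$ and $m\ge m_*+2$. W.h.p., no near-minimizer of (20) is internally stabilizing.*

*Proof.* Comparison with $K_*$ shows that a near-minimizer satisfies
$$G(K)\ge\Lambda_T(\operatorname{ord}K-m_*)-o(\log T).$$
Hence (13) applies, and $l=\operatorname{ord}K-m_*\ge0$.

(i) Theorem 1(i), applied to each order up to $m$, gives $G(K)\le(lc_*+o(1))\log T$. This forces $l=0$. By (13), $\rho(K)<\rho_1<1$.

All poles of $Q_K$ then have modulus below $\rho_1$, and its first $D+1$ coefficients bound its numerator. Thus $\|Q_K\|_{(1)}\le C\|Q_K\|_{D+1}$. By (12) and Lemma 3,
$$J_\infty(K)-J_*=\|Q_K\|_{(1)}^2\le T^{-1+\varepsilon}.$$

(ii) By Theorem 1(i), some controller improves on $K_*$ in (20) by at least
$$2\kappa(c_*\log T-\Lambda_T)-o(\log T).$$
By Theorem 1(ii) with $\alpha=0$, an internally stabilizing controller with $l\ge0$ improves on it by at most
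$$2\kappa\max(\gamma^2\log T-\Lambda_T,\,0)+o(\log T).$$
Since $c_*>\gamma^2$, the first quantity exceeds the second by a positive multiple of $\log T$. ∎

The choice $\Lambda_T=\log^2T$ works for every plant. So two noisy rollouts and an upper bound on $m_*$ suffice for model agnostic optimization to be stabilizing and asymptotically optimal for the noisy problem.

*A single rollout.* The second rollout is essential. The transform of a single noise record has infinitely many exact zeros, and each of them can hide an unstable pole.

**Theorem 3.** *Let $N=1$.*

*(i) For each $m$, w.h.p. every internally stabilizing $K\in\mathcal K_m$ has $G(K)\le C\log T$. If $m\ge m_*+2$, then $\sup_{\mathcal K_m}G/\log T\to\infty$ in probability.*

*(ii) Almost surely,*
$$\lim_{m\to\infty}\ \limsup_{T\to\infty}\ \frac1T\inf_{K\in\mathcal K_m}J_T(K)=J_{nc}<J_* .$$

*Proof.* (i) The first claim follows from (5) and Lemma 3. The second follows from (11), in which $\alpha$ is now arbitrary.

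(ii) Applying (1) to the row $(\sqrt\mu\,d,\ n)/g$ gives $J_T(K)\ge\mu\|(f/g)\nu\|_T^2$ for every $K$. The right side is $(J_{nc}+o(1))T$ almost surely.

For the converse we use a theorem of Nazarov, Nishry and Sodin [14]. Let $\xi_k$ be independent and symmetric, with $\limsup|\xi_k|^{1/k}=1$ and $\sum|\xi_k|^2=\infty$ almost surely. Then almost surely the zeros of $\sum\xi_kx^k$ in the unit disk satisfy $\sum(1-|\lambda|)=\infty$.

It follows that no nonzero $H^2$ function vanishes on the zeros of $\nu(x)$, counted with multiplicity. Hence principal parts supported on these zeros are dense in $(H^2)^\perp$. Given $\varepsilon>0$, we can therefore choose a real rational $Q$ such that $\|Q+R^\sim\|_{(1)}^2<\varepsilon$ and $Q\nu$ is analytic in the unit disk. Since $\nu_0\neq0$, we have $Q=Q_K$ for a controller $K$ of finite order.

The function $\Phi_K\nu$ is analytic in the unit disk. Its Taylor coefficients are therefore the convolution of $\nu$ with the two-sided, exponentially decaying Fourier coefficients of $\Phi_K$. The sample autocovariances of $\nu$ converge almost surely. On that single event, truncating the filter shows that $J_T(K)/T\to\|\Phi_K\|_{(1)}^2$ for every such $K$. By (3), this limit is below $J_{nc}+\varepsilon$. Finally, $J_*-J_{nc}=\|R\|_{(1)}^2>0$. ∎

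Consequently, with one rollout and $m\ge m_*+2$, every penalty $\Lambda_T=O(\log T)$, including zero, yields a destabilizing controller w.h.p. For any $\Lambda_T=o(T)$, the lower limit in $T$ of the failure probability tends to one as $m\to\infty$.

## V. Conclusions

Noise injection makes every destabilizing linear controller infinitely costly in long-run expectation. It does not exclude such controllers on a fixed number of noise records. For every nonzero strictly proper scalar plant, two redundant states allow the cancellation identified in [1] to reappear, now between the closed loop and the training noise. With at least two rollouts, an order penalty removes it, and we have determined the sharp threshold.

The results concern global near-minimizers, fixed Gaussian noise records and a fixed number of rollouts. They do not describe a particular local algorithm, or one that draws fresh noise at each iteration. The growth rate we guarantee is slow, of order $(\log T)/T$ per step. Stability with exactly one redundant state and no penalty is not decided here. Multivariable plants and nonlinear policies also remain open.

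## Appendix

### A. Two results on Bezout equations

Let $\varphi$ be a column of $N\ge2$ analytic functions on a disk $\Omega$.

*Corona theorem* [15, Ch. VIII]. If $\delta\le|\varphi|\le1$, there is an analytic row $\Psi$ with $\Psi\varphi=1$ and $|\Psi|\le C_N\delta^{-4}$.

*Skoda's theorem in one variable* [16]. Let $t>1$. If the right side below is finite, there is an analytic row $\Psi$ with $\Psi\varphi=1$ and
$$\iint_\Omega|\Psi|^2|\varphi|^{-2t}\,dA\le\frac t{t-1}\iint_\Omega|\varphi|^{-2t-2}\,dA .$$

### B. Proof of Lemma 1

Put $\tilde\nu(x)=(1-|x|^2)^{1/2}\nu(x)$.

*(a)* Apply Gaussian tail bounds on a Euclidean grid of spacing $T^{-3}$. By Markov's inequality, the derivatives of $X$ and $\nu$ are w.h.p. at most $T^{5/2}$ on the sets in question, which extends the bounds to all points. Cauchy's estimate then shows that $\tilde\nu$ has Lipschitz constant $\lesssim1$ with respect to $\Delta$ on $|x|\le1-1/T$.

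For the other parts we use Cauchy's determinant, as in [17]. The Hermitian covariance matrix of $\tilde\nu^1(x_1),\dots,\tilde\nu^1(x_l)$ has determinant $\prod_{i<j}\Delta(x_i,x_j)^2$. Apply this to the points and their conjugates. The densities of $\tilde\nu^1(x)$ on $\mathbb C$ and of $(\tilde\nu^1(x),\tilde\nu^1(x'))$ on $\mathbb C^2$ have maxima
$$\frac1{\pi\Delta(x,\bar x)},\qquad\frac1{\pi^2\Delta(x,\bar x)\Delta(x',\bar x')\Delta(x,\bar x')^2\Delta(x,x')^2}. \tag{21}$$

*(b)* Let $u=T^{-\alpha+\varepsilon}$ and $\delta=T^{-\alpha-2\varepsilon}$. Take a grid $\mathcal G$ of spacing $u$ in the specified region, so that $|\mathcal G|\asymp T/(u^2\log T)$. Let $A_\lambda$ be the event
$$(1-|\lambda|^2)^{1/2}|X(\lambda)|\le\delta .$$
It suffices to show that w.h.p. some $A_\lambda$, $\lambda\in\mathcal G$, occurs.

For distinct $\lambda,\lambda'\in\mathcal G$, the distances in (21) that involve a conjugate are $1-o(1)$. By Cauchy's formula and Cramer's rule, the inverse of the four-point covariance matrix has norm $O(u^{-2})$. Replacing $\nu$ by $X$ changes the entries by at most $T^{-2\alpha}=o(u^2)$. So (21) remains valid for $X$, up to factors $1+o(1)$. With $p_0=\delta^{2N}/N!$, we get
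$$\mathbb P(A_\lambda)=(1+o(1))p_0,\qquad\mathbb P(A_\lambda\cap A_{\lambda'})\le(1+o(1))\,p_0^2\,\Delta(\lambda,\lambda')^{-2N}.$$
Moreover,
$$\sum_{\lambda'\ne\lambda}\Delta(\lambda,\lambda')^{-2N}\le(1+o(1))|\mathcal G|+Cu^{-2N}\log T,$$
and $p_0u^{-2N}\log T\to0$. The number $S$ of events that occur therefore satisfies $\mathbb ES^2\le(1+o(1))\big((\mathbb ES)^2+\mathbb ES\big)$. Also
$$\mathbb ES\ge T^{1-2\alpha(N-1)-C\varepsilon}\to\infty .$$
Chebyshev's inequality proves (b).

*(c)* Axial cells lie within bounded hyperbolic distance of the real axis. Cover them by rows of grid points of spacing $\sigma=T^{-\varepsilon}$. The $j$th row, $j\ge1$, is at distance $\asymp j\sigma$ from the axis and has $O(\sigma^{-1}\log T)$ points. By (21) and the Lipschitz bound, the probability that $|\tilde\nu|\le\sigma$ somewhere in an axial cell is
$$\lesssim\sigma^{-1}\sum_j(\sigma/j)^N\lesssim\sigma^{N-1},$$
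which tends to zero.

In the other cells, the distances in (21) that involve a conjugate are bounded below. Put $\delta=T^{-\beta-\varepsilon}$. The probability that $|\tilde\nu|\le\delta$ somewhere in these cells is $\lesssim(T/\delta^2)\delta^{2N}$, which also tends to zero.

We next show that w.h.p. all pairs $x,x'$ in a common non-axial cell satisfy
$$\max\big(|\tilde\nu(x)|,|\tilde\nu(x')|\big)^2\ge\delta\,\Delta(x,x'). \tag{22}$$
Consider a violation, with maximum $\sigma\ge\delta$ and distance $\Delta>\sigma^2/\delta\ge\sigma$. Fix the dyadic sizes of $\sigma$ and $\Delta$. A grid of spacing $c\sigma$ contains $O(T\Delta^2/\sigma^4)$ relevant pairs. By (21), each has probability $\lesssim(\sigma^4/\Delta^2)^N$. The total is
$$\lesssim T(\sigma^2/\Delta)^{2(N-1)}\le T\delta^{2(N-1)}=T^{-2\varepsilon(N-1)}.$$
There are $O(\log^2T)$ dyadic sizes, so (22) follows.

Take $x'$ to be a minimizer of $|\tilde\nu|$ in the cell. Then $|\tilde\nu(x)|^2\ge\delta\max(\Delta(x,x'),\delta)$ throughout the cell. Since $|\sqrt h\,\nu|\asymp|\tilde\nu|$ there,
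$$\iint_{|y|<1/2}|\sqrt h\,\nu|^{-4}\,dA(y)\lesssim\delta^{-2}.$$
In an axial cell the same integral is $\lesssim T^{4\varepsilon}$. Apply Skoda's theorem to $\varphi=\sqrt h\,\nu$ with $t=1+1/\log T$. Since $T^{-1}\le|\varphi|\lesssim1$, the area integral of $|\Psi|^2$ is $\lesssim\delta^{-2}$, or $\lesssim T^{4\varepsilon}$ in an axial cell. The mean value inequality gives (c).

*(d)* The bounds just proved give $T^{-1}\le|\nu|\le T$ on $|x|<1-2/T$. The corona theorem provides $\Psi$ on this disk with $\Psi\nu=1$ and $|\Psi|\le T^C$. Apply (1) to $Q=\Psi(Q\nu)$ after dilating by $1-2/T$. The dilation changes $\|\cdot\|_T$ by a bounded factor. ∎

### C. Proof of Lemma 2

This is an inequality of Turán type (compare [18]). Replace $Q(x)$ by $Q(sx)$, which does not increase truncated norms. We may then assume that $s=1$ and that every pole satisfies $|\log|\theta||\ge1/T$.

Put $\theta^\circ=\theta$ if $|\theta|<1$ and $\theta^\circ=1/\bar\theta$ otherwise. Let $\theta'=e^{-A/T}\theta^\circ$, for a constant $A$ chosen below. The stable function
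$$H=\prod_\theta\frac{1-\theta x}{\max(1,|\theta|)\,(1-\theta'x)}$$
satisfies $|H|\asymp1$ on the unit circle, with constants depending on $A$ and $D$.

The function $HQ$ lies in the space of functions $p/\prod(1-\theta'x)$ with $\deg p\le D$. On this $(D+1)$-dimensional space, the backward shift $S$ is a contraction with spectral radius at most $e^{-A/T}$. The Cayley–Hamilton theorem, applied to $S^j$, gives
$$\|S^{j(D+1)}\|\le2^{D+1}e^{-Aj/T}.$$
Let $L=\lfloor cT\rfloor$ and $j=\lfloor L/(D+1)\rfloor$. For $A$ large enough, $\|S^L\|\le1/2$. Therefore $\|HQ\|_{(1)}\le2\|HQ\|_L$, and (1) completes the proof. ∎

### D. Proof of Lemma 3

By homogeneity, assume $\|Q\|_T=1$.

*Nets.* For every $A$, the first $T$ coefficients of such $Q$ admit a $T^{-A}$-net of size $T^{C(A,D)}$. To see this, note that $\sum_{j=0}^Dc_jQ_{k-j}=0$ for $D<k<T$, where $(c_j)$ is a real unit vector. Round this vector to precision $T^{-A-D-1}$.

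The rounded recurrence operator factors into $D$ bidiagonal maps with unit coefficient pairs, times a scalar bounded away from zero. Each factor has a right inverse of norm at most $2T$, obtained by solving forward or backward according to which coefficient is larger. Thus $Q$ is within $CT^{-A-1}$ of the solution space of the rounded recurrence. That space has dimension $D+1$, and covering a bounded ball in each such space gives the net.

*First inequality.* We use a block small-ball argument, in the spirit of [19]. Let $Z$ be a Gaussian vector with arbitrary mean and covariance trace $V$. Then $\mathbb Ee^{-t|Z|^2}\le(1+2tV)^{-1/2}$ for $t>0$, so
$$\mathbb P(|Z|^2\le\eta^2V)\le2\eta .$$

Take $l$ consecutive blocks of length $2L$, where $L=\lfloor T/(2l)\rfloor$. Fix $Q$ and condition on the noise before a block. The restriction of $Q\nu^1$ to that block is Gaussian, with covariance trace at least $L\|Q\|_L^2$. Hence
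$$\mathbb P\big(\|Q\nu\|_T<\eta\sqrt L\,\|Q\|_L\big)\le(2\eta)^l .$$
Choose $\eta=T^{-\varepsilon/2}$, and then $l$ large enough for a union bound over the net.

By Lemma 1(a), passing from a net point to $Q$ causes an error of at most $T^{1-A}$. If $N\ge2$ and $A$ is large, this is negligible compared with $\|Q\nu\|_T$, by Lemma 1(d). If $N=1$ and $Q$ is stable, Lemma 2 gives $\|Q\|_L\ge c$, so the error is again negligible. In both cases we obtain the first inequality, together with $T^{-C}\le\|Q\nu\|_T\le T$.

*Second inequality.* Apply (7) at every net point and every $t=\pm2^j$ with $|j|\le C\log T$. Take its threshold to be a sufficiently large multiple of $\log T$, so that w.h.p. none of these events occurs. Choosing $|t|\asymp\sqrt{\log T}/\|Q\nu\|_T$ gives the inequality at the net points that approximate the class. It extends to all $Q$, because w.h.p.
$$|M(Q-Q')|\le\gamma\|\nu\|_T\|(Q-Q')\nu\|_T\le T^2\|Q-Q'\|_T . \qquad ∎$$
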